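# Optimal control of asynchronous data flow by processor migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Barnard–Huang–Hauck model of asynchronous data flow, the slowest processor sets the long-run throughput of the whole computer. We determine how much migration of processors is needed to remove this bottleneck, treating migrations as instantaneous and counting them. For the discrete model on any connected network, we give a randomized nearest-neighbor exchange rule under which the computer keeps pace, up to an explicit delay, with a homogeneous computer running at the mean speed. The speeds may be arbitrary piecewise constant functions of time, independent of the rule's random choices. The expected number of exchanges obeys an exact formula in which the network does not appear. For constant speeds and a uniform load, we deduce the exact migration rate at which mean-speed throughput becomes attainable, and it is the same on every network. For the continuum model with a uniform load and a continuous speed profile, we compute the optimal flux for every bound on the migration speed, in every dimension. This flux is approached by controls that use no information about the speeds.

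## 1. Introduction

The processors of a large parallel computer do not run at one speed. Manufacturing variation, thermal limits and system activity slow some of them down, and data dependencies pass the delay on to the others. Asynchronous execution lets a processor run ahead of its neighbors, but only until its supply of usable data is exhausted.

Barnard, Huang and Hauck [2] described this process by a system of ordinary differential equations and formally derived a Hamilton–Jacobi equation from it. A stated purpose of their model is to control the performance of a computer. The first problem they leave for future work is to relieve the bottlenecks caused by local slowdowns by controlling the processor speeds. Hauck, Herty and Visconti [8] took a first step by studying how changes of speed affect propagating fronts.

Moving work between fast and slow processors is an old remedy. It underlies preemptive scheduling on processors of unequal speed [3, 10] and the related bike sharing problem [7], and it has been used to equalize the progress of threads on multicore chips [9, 15]. Keeping neighboring nodes close in progress is also the aim of gradient clock synchronization [12], where nodes adjust their own clock rates. To our knowledge, none of this work determines the migration rate needed to sustain a given throughput under nearest-neighbor dependencies.

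We study this question in the model of [2]. The supply of processors is given, and the control decides which processor serves which share of the data. A processor may migrate only between shares that communicate. Migrations take no time, and the initial placement is free.

Our first result is that two neighbors should exchange processors when the one that is ahead reaches a prescribed lead and is still gaining. This turns the computer into a billiard in a polytope. After a single random initialization, the expected number of exchanges can be computed exactly, for any piecewise constant speed history that is independent of the initialization (Theorem 2.1). Suppose in addition that the speeds $s_p$ are constant and the load is uniform. Then the throughput of the mean speed $\bar s$ is attainable, with a long-run average of at most $v$ migrations per unit time for each processor, if and only if

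$$\sigma v\ \ge\ m\max_p|s_p-\bar s|$$

(Theorem 2.3). Here $m$ and $\sigma$ are explicit constants of the load. The condition depends on neither the size nor the topology of the network.

Our second result solves the control problem for the continuum model with a uniform load and a continuous speed profile. We give an explicit formula for the best flux over all volume-preserving migrations of bounded speed (Theorem 3.2). It is approached by arranging the processors along a helix and translating them rigidly. The formula is also asymptotically optimal for the discrete model among clocked schedules in which neighboring speeds are close (Proposition 3.3). For unrestricted discrete schedules below the threshold above, we obtain only two-sided bounds, whose ratio tends to one as the buffers grow.

Section 2 treats the discrete model and Section 3 the continuum model. Section 4 gives examples, including one in which a lattice-scale schedule beats the continuum formula. The facts we need about viscosity solutions are collected in Appendix A.

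## 2. The discrete model

Let $G$ be a connected graph with $N\ge2$ nodes and diameter $D$. A node stands for a share of the data, and $i\sim j$ means that shares $i$ and $j$ need each other's results. In [2], $G$ is a periodic lattice. There are $N$ processors $\mathcal P_1,\dots,\mathcal P_N$. Their speeds $s_p(t)\ge0$ are piecewise constant, with finitely many jumps in each bounded interval. A bar denotes an average over nodes or over processors.

### 2.1. Schedules and throughput

An *assignment* is a bijection $\pi$ from nodes to processors. A *move* is a change of assignment in which each processor stays put or goes to an adjacent node. A *schedule* consists of an initial assignment and a sequence of moves at nondecreasing times, finitely many in each bounded interval. The speed at node $i$ is then $a_i(t)=s_{\pi_t(i)}(t)$. We write $n_p(t)$ for the number of moves in $[0,t]$ that displace $\mathcal P_p$.

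Let $Q_{i,k}$ be the amount of data at node $i$ that has passed the first $k-1$ stages, and let $q_{i,k}=Q_{i,k}-Q_{i,k+1}$ be the amount in stage $k$. With parameters $q_*>0$ and $\beta\in(0,1]$, the model of [2] is

$$\dot Q_{i,k+1}=a_i(t)\,g\big(q_{i,k},\xi_i(Q_{\cdot,k})\big),\qquad k=1,\dots,k^{\max},\tag{2.1}$$

where

$$\xi_i(\phi)=\max_{j\sim i}(\phi_i-\phi_j)_+,\qquad g(q,\xi)=\max\Big\{0,\min\Big\{1,\frac q{q_*},\frac{q-\xi}{\beta q_*}\Big\}\Big\}.\tag{2.2}$$

We consider two kinds of data. A *closed job* has arbitrary $q_{i,k}(0)\ge0$ and no inflow, so $Q_{i,1}$ is constant. A *uniform load* has $q_{i,k}(0)=q>0$, and its inflow is computed as in [2] from the prescribed value $q_{i,0}=q$. In this case $q_{i,k}\equiv q$, and the output $\phi_i=Q_{i,k^{\max}+1}$ solves

$$\dot\phi_i=a_i(t)\,g(q,\xi_i(\phi)),\qquad \phi_i(0)=0.\tag{2.3}$$

In (2.1) and (2.3), the right-hand side for each unknown is Lipschitz and is nondecreasing in all the other unknowns. Both systems therefore obey the comparison principle [16, §10]: a subsolution that starts below the solution stays below it.

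For a uniform load, set

$$m=\min\{1,q/q_*\},\qquad \sigma=q-\beta q_*m.$$

Then

$$g(q,\xi)=m-\frac{(\xi-\sigma)_+}{\beta q_*}\qquad(0\le\xi\le q).\tag{2.4}$$

We call $\sigma$ the *slack*, since a node can lead its neighbors by $\sigma$ without being throttled by them. It is positive unless $\beta=1$ and $q\le q_*$. A node with lead $q$ stops, and every $\phi_j$ is nondecreasing, so

$$|\phi_i-\phi_j|\le q\qquad\text{for } i\sim j.\tag{2.5}$$

The *throughput* and the *migration rates* of a schedule are

$$F=\liminf_{t\to\infty}\frac{\bar\phi(t)}t,\qquad v_p=\limsup_{t\to\infty}\frac{n_p(t)}t.$$

For constant speeds, $ms_{\min}t$ is a subsolution of (2.3), and hence $ms_{\min}\le F\le m\bar s$. If no moves are made, (2.5) forces $F=ms_{\min}$.

### 2.2. An exchange rule

Fix $h>0$. Let $E=\{\theta\in\mathbb R^N:\sum_i\theta_i=0\}$ and

$$\mathcal L=\{\theta\in E:\ |\theta_i-\theta_j|\le h\ \text{ whenever } i\sim j\}.$$

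This is a convex polytope of dimension $N-1$, on which $|\theta_i|\le hD$. The *exchange rule with tolerance $h$* is the following.

1. Draw $\theta(0)$ uniformly from $\mathcal L$. Independently, draw $\pi_0$ uniformly from all assignments.
2. Let the counters $\theta_i$ evolve by $\dot\theta_i=a_i(t)-\bar s(t)$.
3. Whenever $i\sim j$, $\theta_i-\theta_j=h$ and $a_i>a_j$, exchange the processors at $i$ and $j$. If several edges qualify, treat them in a fixed order until none does.

Only differences of neighboring counters enter the last step. After the initial draw, the rule is therefore local, and it uses no knowledge of future speeds.

**Theorem 2.1.** *Let the speeds $s_p(t)$ be fixed independently of the initial draw. The exchange rule defines a schedule, and $\theta(t)\in\mathcal L$ for all $t$. For $p\ne l$, the expected number of exchanges between $\mathcal P_p$ and $\mathcal P_l$ during $[0,T]$ equals*

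$$\frac1{Nh}\int_0^T|s_p(t)-s_l(t)|\,dt.\tag{2.6}$$

*Proof.* We treat constant speeds and show in addition that $(\theta(t),\pi_t)$ remains uniformly distributed. The general case then follows one interval at a time.

*Step 1: finitely many exchanges.* The quantity $\Psi=\sum_ia_i\theta_i$ is bounded while $\theta\in\mathcal L$. Between exchanges it grows at the constant rate $\sum_p(s_p-\bar s)^2$. An exchange lowers it by $h(a_i-a_j)$, which is at least $h$ times the smallest nonzero difference of two speeds. Thus there are at most $C(1+T)$ exchanges in $[0,T]$, whatever the initial state. When no edge qualifies, no difference that equals $h$ is increasing. So the process is defined for all time and stays in $\mathcal L$.

*Step 2: reflections.* For each ordered pair of neighbors, call $\{\theta\in E:\theta_i-\theta_j=h\}$ a *wall*, and let $\Gamma_{ij}$ be its intersection with $\mathcal L$. The unit normal of the wall is $(e_i-e_j)/\sqrt2$. Between exchanges, $\theta$ moves with velocity $u^\pi=(s_{\pi(i)}-\bar s)_i$. An exchange swaps coordinates $i$ and $j$ of the velocity, which is exactly reflection in the wall. Let $R_1,\dots,R_r$ be the affine reflections in the walls at which the first $r$ exchanges occur. Until the next exchange,

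$$\theta(t)=R_r\cdots R_1\big(\theta(0)+tu^{\pi_0}\big).\tag{2.7}$$

Call a trajectory *regular* if it starts off the walls and never lies in two walls at once. A nonempty intersection $Z$ of two walls has codimension two in $E$. By (2.7), a trajectory that meets $Z$ starts in one of the countably many sets $R_1\cdots R_rZ+\mathbb Ru^{\pi_0}$, and each of these is null. Hence almost every trajectory is regular.

*Step 3: invariance.* A regular trajectory, run backward, is a trajectory of the same rule for the speeds $-s_p$. The time-$T$ map is therefore injective outside a null set. By (2.7), its domain splits into countably many pieces, on each of which it is an isometry onto a subset of one copy $\mathcal L\times\{\pi\}$. Its image thus has full measure, and it preserves the uniform distribution.

*Step 4: counting.* Fix neighbors $i,j$ and an assignment $\pi$ with $s_{\pi(i)}>s_{\pi(j)}$. We count the exchanges that occur on $\Gamma_{ij}$ with incoming assignment $\pi$. Send $(y,t)\in\Gamma_{ij}\times(0,T)$ to the initial state obtained by running backward for time $t$ from $(y,\pi)$. For each fixed sequence of walls, this map is $(y,t)\mapsto y-tu^\pi$ followed by an isometry. Its Jacobian is therefore the normal velocity $(s_{\pi(i)}-s_{\pi(j)})/\sqrt2$. As in Step 2, the backward trajectory avoids intersections of walls for almost every $(y,t)$.

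The number of preimages of a regular initial state is the number of exchanges being counted. By the change of variables formula, its expectation is

$$\frac{T\,|\Gamma_{ij}|}{N!\,|\mathcal L|}\cdot\frac{s_{\pi(i)}-s_{\pi(j)}}{\sqrt2}.\tag{2.8}$$

Here $|\mathcal L|$ and $|\Gamma_{ij}|$ are volumes of dimensions $N-1$ and $N-2$.

Every wall lies at the same distance $h/\sqrt2$ from the origin. Cutting $\mathcal L$ into cones over its faces therefore gives

$$|\mathcal L|=\frac1{N-1}\cdot\frac h{\sqrt2}\sum_{(i,j)}|\Gamma_{ij}|.\tag{2.9}$$

Processors of equal speed never exchange, so suppose $s_p>s_l$. For each wall, $(N-2)!$ assignments have $\pi(i)=p$ and $\pi(j)=l$. Summing (2.8) over these assignments and over all walls, and using (2.9), we obtain

$$\frac{T}{N(N-1)}\cdot\frac{s_p-s_l}{\sqrt2}\cdot\frac{\sqrt2\,(N-1)}h=\frac{T(s_p-s_l)}{Nh}.\qquad\square$$

In particular, the expected migration rate of each processor is at most the range of the speeds divided by $h$, however large the computer is. Random speeds that are independent of the initial draw are covered by conditioning.

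The exchange of velocities in Step 2 is that of equal hard rods [11], and Step 4 is the classical mean free path computation for billiards [5]. Starting an online rule from an invariant distribution is a device also used in discrepancy theory [14]. What removes the network from the answer is (2.9).

We next show that the rule makes the computer keep pace with the mean speed. Write $\bar S(t)=\int_0^t\bar s$.

**Corollary 2.2.** *The following hold for every outcome of the initial draw.*

*(a) For a closed job, let $Q^\circ$ solve (2.1) with the same initial data and $a_i\equiv1$. Under the exchange rule,*

$$Q_{i,k}(t)\ \ge\ Q^\circ_{i,k}\Big(\big(\bar S(t)-(2D+k)h\big)_+\Big).$$

*(b) For a uniform load with $\sigma>0$, the rule with $h=\sigma/m$ gives $\phi_i(t)\ge m\bar S(t)-2\sigma D$ for all $i$ and $t$. Every schedule has $\bar\phi(t)\le m\bar S(t)$.*

*Proof.* Put $\Theta_i=\bar S+\theta_i$. Then $\dot\Theta_i=a_i$, $|\Theta_i-\bar S|\le hD$, and neighboring values differ by at most $h$.

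For (a), let $\tilde Q_{i,k}(t)=Q^\circ_{i,k}\big((\Theta_i(t)-(D+k)h)_+\big)$. This agrees with $Q$ when $t=0$ or $k=1$. Consider the component $(i,k+1)$, and set $r=\Theta_i(t)-(D+k+1)h$. Where $r\le0$, its derivative vanishes almost everywhere. Where $r>0$, its derivative is the right-hand side of (2.1) evaluated at the state $Q^\circ(r)$. Since $Q^\circ$ is nondecreasing in time,

$$\tilde Q_{i,k+1}(t)=Q^\circ_{i,k+1}(r),\qquad \tilde Q_{j,k}(t)\ge Q^\circ_{j,k}(r)\quad\text{for } j=i\text{ or } j\sim i.$$

So $\tilde Q$ is a subsolution, and (a) follows.

For (b), (2.4) shows that $m\Theta_i-\sigma D$ solves the equation in (2.3), with nonpositive initial values. The last assertion holds because $g\le m$. $\square$

### 2.3. The optimal migration rate

Now let the speeds be positive constants and the load uniform. For $0\le v<\infty$, let $F^*(v)$ be the supremum of the throughputs of all schedules with $\max_pv_p\le v$. Define

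$$H(\mu,y)=\max\big\{\bar w:\ 0\le w_p\le\mu s_p,\ \ |w_p-\bar w|\le y\ \text{ for all } p\big\}.$$

This function depends only on the list of speeds.

**Theorem 2.3.** *For positive constant speeds and a uniform load, the following hold on every connected graph.*

*(i) $F^*(v)=m\bar s$ if and only if $\sigma v\ge m\max_p|s_p-\bar s|$. In that case the supremum is attained.*

*(ii) Let $\sigma>0$. Every schedule with throughput $m\bar s$ has $v_p\ge m|s_p-\bar s|/\sigma$ for all $p$, and there is one with*

$$v_p=\frac m{N\sigma}\sum_l|s_p-s_l|.$$

*Among schedules with throughput $m\bar s$, this one minimizes $\max_pv_p$, and it minimizes $\sum_pv_p$ up to a factor of two. If the speeds take two values, it minimizes every $v_p$.*

*(iii) For every $v$ and every $\xi\in(0,q)$,*

$$H\big(g(q,\xi),\xi v\big)\ \le\ F^*(v)\ \le\ H(m,qv).$$

*Proof. Step 1: construction.* Fix $\xi\in(0,q)$ and numbers $0\le w_p\le g(q,\xi)s_p$. We construct a schedule with

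$$F\ge\bar w,\qquad v_p=\frac1{N\xi}\sum_l|w_p-w_l|\ \le\ \frac1\xi\max_l|w_l-\bar w|.\tag{2.10}$$

For the last inequality, note that $x\mapsto N^{-1}\sum_l|x-w_l|$ is convex and equals $|x-\bar w|$ at the smallest and largest $w_l$.

Divide time into epochs of lengths $1,2,3,\dots$. In each epoch, run the exchange rule with tolerance $\xi$, a fresh independent draw, and the numbers $w_p$ in place of the speeds. The newly drawn assignment can be reached by at most $N^2$ exchanges along a spanning tree. Within an epoch, $\Theta_i=\bar wt+\theta_i$ satisfies

$$\dot\Theta_i=w_{\pi(i)}\le a_i\,g(q,\xi)\le a_i\,g(q,\xi_i(\Theta)).$$

By comparison, $\min_i\phi_i$ gains at least $\bar wr-2\xi D$ in the epoch of length $r$. Thus $F\ge\bar w$.

The numbers of exchanges made by the rule in different epochs are independent. They are bounded by $C(1+r)$, and their means are given by (2.6). The first $r$ epochs have total length of order $r^2$, so Kolmogorov's strong law applies, and the $N^2$ extra exchanges per epoch are negligible. Almost every realization therefore satisfies (2.10). This proves the lower bound in (iii). When $\sigma>0$, the choice $\xi=\sigma$, $w_p=ms_p$ gives the schedule in (ii).

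*Step 2: following one processor.* Take any schedule, and let $X_p(t)$ be the node served by $\mathcal P_p$. Write

$$\phi_{X_p(t)}(t)=t\,w_p(t)+J_p(t),\qquad w_p(t)=\frac1t\int_0^t\dot\phi_{X_p(\tau)}(\tau)\,d\tau,$$

where $J_p$ is the sum of the jumps at the moves of $\mathcal P_p$. Then $0\le w_p\le ms_p$ and $t\bar w=\bar\phi$. By (2.5),

$$\big|J_p(t)-t(\bar w-w_p)\big|\le qD,\qquad |J_p(t)|\le q\,n_p(t).\tag{2.11}$$

If $\max_pv_p\le v$, every limit point of $(w_p(t))_p$ as $t\to\infty$ is admissible in the definition of $H(m,qv)$. This proves the upper bound in (iii).

*Step 3: large jumps cost throughput.* The work lost to neighbor throttling up to time $t$ is

$$\Lambda(t)=\sum_pt\,(ms_p-w_p(t))=N\big(m\bar st-\bar\phi(t)\big).$$

Each term of the sum is nonnegative, so (2.11) gives

$$|J_p(t)|\ \ge\ m|s_p-\bar s|\,t-\Lambda(t)-qD.\tag{2.12}$$

Fix $\epsilon>0$, and cut time into windows of length $\ell=\epsilon/(2ms_{\max})$. Call a window *steep* if $\phi_i-\phi_j>\sigma+\epsilon$ for some $i\sim j$ at some time in it. Then $\phi_i-\phi_j\ge\sigma+\epsilon/2$ throughout that window. By (2.4), $\Lambda$ grows there by at least $s_{\min}\ell\epsilon/(2\beta q_*)$. Hence $[0,t]$ contains at most $C\Lambda(t)$ steep windows.

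By (2.11), the net change of $J_p$ over any window, or part of one, is bounded by a constant. In a window that is not steep, each jump is at most $\sigma+\epsilon$ in absolute value. Therefore

$$|J_p(t)|\le(\sigma+\epsilon)\,n_p(t)+C\big(1+\Lambda(t)\big).$$

Together with (2.12), this yields

$$m|s_p-\bar s|\le(\sigma+\epsilon)\,v_p+C_\epsilon\,(m\bar s-F),\tag{2.13}$$

where $C_\epsilon$ does not depend on the schedule.

If $F^*(v)=m\bar s$, apply (2.13) to a maximizing sequence and then let $\epsilon\to0$. This proves necessity in (i). Sufficiency follows from Step 1 if $\sigma>0$. If $\sigma=0$, the condition says that all speeds are equal, and no moves are needed.

The lower bound in (ii) is (2.13) with $F=m\bar s$ and $\epsilon\to0$. The statement about $\max_pv_p$ follows from (2.10), and the factor of two from $|s_p-s_l|\le|s_p-\bar s|+|s_l-\bar s|$. With two speeds, every $s_p$ is the smallest or the largest, so $N^{-1}\sum_l|s_p-s_l|=|s_p-\bar s|$. $\square$

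*Remark 2.4.* Let $\sigma>0$. Taking $\xi=\sigma$ in (iii) and multiplying a maximizer for $H(m,qv)$ by $\sigma/q$ gives

$$\Big(1-\frac{\beta q_*}q\Big)H(m,qv)\ \le\ F^*(v)\ \le\ H(m,qv).$$

For buffers with $q\gg\beta q_*$, the whole curve $F^*(v)$ is thus determined asymptotically, uniformly over networks.

## 3. The continuum model

In the continuum model, the optimum can be computed exactly at every migration speed.

### 3.1. The control problem

Let $\eta_1,\dots,\eta_n>0$ be the ratios of stages to processors along the axes, as in [2]. We use the dual norms

$$|\zeta|_\eta=\max_d\eta_d|\zeta_d|,\qquad \|V\|=\sum_d|V_d|/\eta_d.$$

In this section $g$, $m$ and $\sigma$ are defined with $(\rho,r_*)$ in place of $(q,q_*)$, and $b=\beta r_*$. The Hamilton–Jacobi equation of [2] with flux $\Phi^{(0)}$ reads

$$\partial_tP=\alpha(x,t)\,g\big(-\partial_zP,|\nabla_xP|_\eta\big),\qquad x\in\mathbb T^n,\quad z\in(0,1).$$

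For a uniform load of density $\rho>0$ we have $P=\phi(x,t)+\rho(1-z)$, where the output $\phi$ is the viscosity solution of

$$\partial_t\phi=\alpha(x,t)\,g\big(\rho,|\nabla\phi|_\eta\big),\qquad\phi(\cdot,0)=0.\tag{3.1}$$

By Appendix A, $\phi$ is Lipschitz, and almost everywhere it satisfies both (3.1) and $|\nabla\phi|_\eta\le\rho$.

The hardware is a continuous profile $\alpha_0:\mathbb T^n\to(0,\infty)$. Let $\nu$ be the distribution of its values, with mean $\bar\alpha$ and extreme values $\alpha_{\min}$, $\alpha_{\max}$. Fix a migration speed $c>0$. A continuous function $\alpha(x,t)$ is an *admissible control* if there are a random speed $A$ with law $\nu$ and a random Lipschitz path $X_t$ in $\mathbb T^n$ such that

$$\|\dot X_t\|\le c,\qquad \alpha(X_t,t)=A,\qquad X_t\text{ is uniformly distributed for each } t.\tag{3.2}$$

The pair $(A,X)$ describes a processor picked at random, and its law is a generalized incompressible flow in the sense of Brenier [4]. Transport of $\alpha_0$ by any volume-preserving flow of speed at most $c$ is admissible. One lattice step has length $1/k^{\max}$ in the norm $\|\cdot\|$, so $c$ corresponds to $v/k^{\max}$.

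### 3.2. The optimal flux

For $a>0$ and $F\ge0$, define

$$W(a,F)=\min\Big\{am,\ \frac{a(c\rho+F)}{bc+a},\ \frac{a(c\rho-F)}{bc-a}\Big\},\tag{3.3}$$

where the last entry is omitted if $a\ge bc$. The *optimal flux* is

$$\bar\Phi=\sup\Big\{F\ge0:\ \ F\le c\rho+m(\alpha_{\min}-bc)_+,\ \ F\le\int W(a,F)\,d\nu(a)\Big\}.\tag{3.4}$$

To see where this comes from, consider a processor of speed $a$ that works at rate $w$ while the computer advances at rate $F$. It must make up the difference by migrating along a slope of at least $|F-w|/c$, and that slope throttles it. The possible pairs form the convex set

$$K_a=\Big\{(F,w):\ 0\le w\le am,\ \ \frac{bw}a+\frac{|F-w|}c\le\rho\Big\}.$$

The next lemma holds for any probability measure $\nu$ with compact support in $(0,\infty)$.

**Lemma 3.1.** *(a) Let $F\ge0$. There is a $w$ with $(F,w)\in K_a$ if and only if $F\le c\rho+m(a-bc)_+$. The largest such $w$ is $W(a,F)$.*

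*(b) Let $A$ have law $\nu$, and let $(Y,w)\in K_A$ be random with $\mathbb Ew=\mathbb EY$. If $Y\ge F\ge0$ almost surely, then $F\le\bar\Phi$.*

*(c) If $0<F<\bar\Phi$ and $F\ne c\rho$, there is a continuous function $w$ on $[\alpha_{\min},\alpha_{\max}]$ with $(F,w(a))\in K_a$ and $\int w\,d\nu=F$.*

*Proof.* (a) The constraints are

$$0\le w\le am,\qquad (bc+a)w\le a(c\rho+F),\qquad (bc-a)w\le a(c\rho-F).$$

For $a\le bc$ they can be met exactly when $F\le c\rho$, and the largest solution is (3.3). For $a>bc$, the last one is the lower bound $w\ge a(F-c\rho)/(a-bc)$. This is compatible with $w\le am$ exactly when $F\le c\rho+m(a-bc)$. It is compatible with the middle constraint exactly when $bF\le a\rho$. The first condition implies the second, because $bm\le\rho$.

(b) Put $w'=(w-Y+F)_+$. Then $w'\le w$ and $|F-w'|\le|Y-w|$, so $(F,w')\in K_A$. By (a), $F\le c\rho+m(A-bc)_+$ and $w'\le W(A,F)$ almost surely. Since $\mathbb Ew'\ge F$, both conditions in (3.4) hold.

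(c) Each $K_a$ is preserved under multiplication by a number in $[0,1]$. By (a), every $F\in[0,\bar\Phi)$ therefore satisfies both conditions in (3.4). The function $W(\cdot,F)$ is continuous on $[\alpha_{\min},\alpha_{\max}]$. Indeed, if $F<c\rho$, the last entry of (3.3) tends to infinity as $a\uparrow bc$, and if $F>c\rho$, then $\alpha_{\min}>bc$.

By the intermediate value theorem, there is $B\ge F$ with $\int\min\{W(a,F),B\}\,d\nu=F$. Take $w=\min\{W(\cdot,F),B\}$. Lowering a value above $F$ toward $F$ preserves the constraints of $K_a$, so $(F,w(a))\in K_a$. $\square$

Taking $Y=w=m\alpha_{\min}$ in (b) shows that $\bar\Phi\ge m\alpha_{\min}>0$.

For a positive integer $K$, define

$$Mx=(Kx_1,\ x_2+K^2x_1,\ \dots,\ x_n+K^nx_1),\qquad \alpha_K(x,t)=\alpha_0\big(M(x-c\eta_1te_1)\big).\tag{3.5}$$

The map $M$ preserves the uniform measure on $\mathbb T^n$. Hence $\alpha_K$ is admissible, with $X_t=X_0+c\eta_1te_1$ and $A=\alpha_0(MX_0)$. The placement and the motion do not depend on $\alpha_0$, $\rho$, $r_*$ or $\beta$.

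**Theorem 3.2.** *Let $\alpha_0$ be continuous and positive, and let $\rho,c>0$.*

*(i) Every admissible control satisfies $\min_x\phi(x,t)\le t\bar\Phi$ for all $t>0$.*

*(ii) The solutions $\phi_K$ for the controls $\alpha_K$ satisfy $t^{-1}\min_x\phi_K(x,t)\to\bar\Phi$ as $K\to\infty$, uniformly on $t\ge t_0$ for each $t_0>0$. Consequently*

$$\sup_{\alpha\ \mathrm{admissible}}\ \min_x\phi(x,t)=t\,\bar\Phi\qquad\text{for every } t>0.$$

*(iii) If $n=1$, the plain rotation $\alpha_0(x-c\eta_1t)$ gives $\phi(x,t)/t\to\bar\Phi$ as $t\to\infty$.*

*Proof.* (i) Each $X_\tau$ is uniformly distributed. By Fubini's theorem, almost surely $\phi$ is differentiable at $(X_\tau,\tau)$, and satisfies (3.1) there, for almost every $\tau$. Set

$$Y=\frac{\phi(X_t,t)}t,\qquad w=\frac1t\int_0^t\partial_t\phi(X_\tau,\tau)\,d\tau,\qquad \xi=\frac1t\int_0^t|\nabla\phi(X_\tau,\tau)|_\eta\,d\tau.$$

The chain rule gives $|Y-w|\le c\xi$. Since $g(\rho,\cdot)$ is concave on $[0,\rho]$, Jensen's inequality gives $0\le w\le A\,g(\rho,\xi)$. Thus $w\le Am$ and $bw/A\le\rho-\xi$, and so $(Y,w)\in K_A$. Uniformity of $X_\tau$ also gives

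$$\mathbb Ew=\frac1t\int_0^t\!\!\int_{\mathbb T^n}\partial_t\phi\,dx\,d\tau=\frac1t\int_{\mathbb T^n}\phi(x,t)\,dx=\mathbb EY.$$

Now apply Lemma 3.1(b) with $F=t^{-1}\min_x\phi(x,t)$.

(ii) We construct an approximate corrector, as in homogenization theory [13]. Take $F$ and $w$ as in Lemma 3.1(c), and put

$$f(y)=\frac{F-w(\alpha_0(y))}c.$$

This function is continuous, has mean zero, and satisfies $w(\alpha_0)\le\alpha_0\,g(\rho,|f|)$. Given $\epsilon>0$, choose a real trigonometric polynomial $f_\epsilon=\sum_{k\neq0}\hat f_k\,e^{2\pi ik\cdot y}$ with $|f_\epsilon-f|\le\epsilon$.

For each $k\neq0$, the number $k\cdot Me_1=\sum_dk_dK^d$ tends to infinity in absolute value as $K\to\infty$. For large $K$ we may therefore define

$$\chi(y)=\sum_{k\ne0}\frac{\hat f_k\,e^{2\pi ik\cdot y}}{2\pi i\,\eta_1\,k\cdot Me_1},$$

where the sum runs over the frequencies of $f_\epsilon$. Then $\eta_1Me_1\cdot\nabla\chi=f_\epsilon$, and $\chi\to0$ in $C^1$ as $K\to\infty$.

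Let $F'=F-(c+\alpha_{\max}/b)\epsilon$ and

$$\psi(x,t)=F't+\chi(y)-\max|\chi|,\qquad y=M(x-c\eta_1te_1).\tag{3.6}$$

We have $\partial_t\psi=F'-cf_\epsilon$, $\ \eta_1\partial_1\psi=f_\epsilon$, and $\partial_d\psi=\partial_d\chi$ for $d\ge2$. For large $K$ it follows that $|\nabla\psi|_\eta\le|f|+\epsilon$. Since $g(\rho,\cdot)$ is nonincreasing with Lipschitz constant $1/b$,

$$\partial_t\psi\ \le\ w(\alpha_0(y))-\frac{\alpha_{\max}\epsilon}b\ \le\ \alpha_K\,g\big(\rho,|\nabla\psi|_\eta\big).$$

By comparison, $\phi_K\ge F't-2\max|\chi|$. Let $K\to\infty$, then $\epsilon\to0$ and $F\uparrow\bar\Phi$, and combine with (i).

(iii) For $n=1$ there are no derivatives with $d\ge2$, so (3.6) is a subsolution already for $K=1$. This gives $\liminf_{t\to\infty}\phi/t\ge\bar\Phi$. The reverse inequality follows from (i), because the oscillation of $\phi(\cdot,t)$ is bounded. $\square$

### 3.3. Relation to the discrete model

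Let $G=(\mathbb Z/L\mathbb Z)^n$ with $L\ge3$, with positive constant speeds and a uniform load. Call a schedule *$v$-clocked* if it makes at most one move at each of the times $1/v,2/v,\dots$ and none at other times. Say that it has *contrast at most $\gamma$* if $a_i(t)\le e^\gamma a_j(t)$ for all $t$ and all $i\sim j$. Here $\bar\Phi$ is computed with $(\rho,r_*,c)=(q,q_*,v)$.

**Proposition 3.3.** *(a) Let $\nu$ be the empirical distribution of the speeds. Every $v$-clocked schedule of contrast at most $\gamma\in(0,1]$ has $F\le(1+C_n\sqrt\gamma)\,\bar\Phi$, where $C_n$ depends only on $n$.*

*(b) Let the speeds be $\alpha_0(p/L)$, $p\in G$, and let $\nu$ be the distribution of $\alpha_0$. For each $\epsilon>0$ there is a $K$ with the following property. For all large $L$ coprime to $K$, some $v$-clocked schedule of contrast at most $\epsilon$ has $F\ge\bar\Phi-\epsilon$.*

*Proof.* (a) Put $R=\lceil\gamma^{-1/2}\rceil$ and $\kappa=e^{(n+1)R\gamma}$. Let $u_i(t)$ be the average of $\phi_{i+y}(t+\tau)$ over $y\in\{0,\dots,R-1\}^n$ and $\tau\in[0,R/v]$. A move changes the speed at a node by a factor of at most $e^\gamma$, so $a_{i+y}(t+\tau)\le\kappa a_i(t)$. The function $g(q,\xi_i(\cdot))$ is concave on the set defined by (2.5). Hence

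$$0\le\dot u_i\le\kappa\,a_i\,g(q,\xi_i(u)).$$

By (2.5), the difference of $u$ across an edge changes by at most $2q/R$ if the edge is shifted one step along its own direction. The same bound holds if time is shifted by at most $1/v$. The first fact gives $|u_j-u_i|\le\xi_i(u)+2q/R$ for $j\sim i$. Together they show that the jump of $u$ seen by a migrating processor is at most $4q/R$ plus the average of $\xi_i(u)$ at its node over the preceding interval of length $1/v$.

Let $T$ be a multiple of $1/v$. Along the path of $\mathcal P_p$ on $[0,T]$, let $Y_p$ be the total increase of $u$ divided by $T$, and let $w_p$ and $\hat\xi_p$ be the time averages of $\dot u_i$ and $\xi_i(u)$. Then

$$\bar w=\bar Y,\qquad 0\le w_p\le\kappa s_p\,g(q,\hat\xi_p),\qquad |Y_p-w_p|\le v\big(\hat\xi_p+4q/R\big).$$

With $\lambda=[\kappa(1+4/R)]^{-1}$, these inequalities give $(\lambda Y_p,\lambda w_p)\in K_{s_p}$. By (2.5), $Y_p=\bar\phi(T)/T+O(1/T)$. Lemma 3.1(b) now yields $\lambda F\le\bar\Phi$, and $\lambda^{-1}\le1+C_n\sqrt\gamma$.

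(b) Take $\eta_d=1$, and choose $K$ and the subsolution $\psi$ in (3.6) with $F'>\bar\Phi-\epsilon$. During $[r/v,(r+1)/v)$, assign processor $M(i-re_1)\bmod L$ to node $i$. This is a bijection because $\det M=K$ is coprime to $L$. As $L\to\infty$, the contrast tends to zero and $a_i(t)=\alpha_K(i/L,t/L)+o(1)$ uniformly. Since $\psi$ is smooth, $L\psi(i/L,t/L)-o(1)\,t$ is a subsolution of (2.3). Thus $F\ge F'-o(1)$. $\square$

## 4. Examples

**Example 1 (Agreement of the thresholds).** The pair $(m\bar\alpha,ma)$ lies in $K_a$ exactly when $m|a-\bar\alpha|\le c\sigma$. If this holds on the support of $\nu$, Lemma 3.1(b) gives $\bar\Phi\ge m\bar\alpha$, and equality holds because $W(a,F)\le am$. Conversely, if $\bar\Phi=m\bar\alpha$, the functions in Lemma 3.1(c) tend to $ma$ in $L^1(\nu)$ as $F\uparrow\bar\Phi$, and $K_a$ is closed. Hence

$$\bar\Phi=m\bar\alpha\quad\Longleftrightarrow\quad c\sigma\ge m\max_x|\alpha_0(x)-\bar\alpha|.$$

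This is the threshold of Theorem 2.3(i).

**Example 2 (A localized slowdown).** In Example 4 of [2], $r_*=\beta=1$, the profile $\alpha_0$ equals $1$ on nine tenths of the ring, $\alpha_{\min}=0.6$, and $\bar\alpha=0.97$. Take a uniform load with the density $\rho=1.5$ used there, so that $m=1$ and $\sigma=0.5$. Without migration the flux is $0.6$.

For $c\le0.6$, the first condition in (3.4) gives $\bar\Phi\le0.6+c/2$. Equality holds by Lemma 3.1(b), with $Y=0.6+c/2$, and with $w=0.6+c/1.8$ where $\alpha_0=1$ and $w=0.6$ elsewhere. By Example 1, the full flux $0.97$ is reached exactly when $c\ge0.74$.

**Example 3 (No slack).** Let $\beta=r_*=1$ and $\rho\le1$. If $c\le\alpha_{\min}$, then (3.4) gives $\bar\Phi=\rho\alpha_{\min}$, so slow migration is of no use in the continuum model. If $c>\alpha_{\min}$, then $\bar\Phi/\rho$ is the supremum of the numbers $s\le c$ for which

$$\int_{a<s}\frac{s-a}{c-a}\,d\nu(a)\ \le\ \int_{a>s}\frac{a-s}{c+a}\,d\nu(a).$$

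As $c\to\infty$, this supremum tends to $\bar\alpha$.

**Example 4 (A gain at the lattice scale).** The contrast assumption in Proposition 3.3 cannot be replaced by the bound $F\le\bar\Phi$ for all clocked schedules. Let $\beta=q_*=1$ and $q\le1$. Place speeds $s_-<s_+$ alternately on an even ring, and shift them by one node at the times $1/v,2/v,\dots$. Let $d$ be the output of the nodes currently served by fast processors minus that of the others. Each move sends $d$ to $-d$, and between moves

$$\dot d=s_+\big(q-\max\{d,0\}\big)-s_-\big(q-\max\{-d,0\}\big).$$

As $d_0$ runs from $0$ to $q(1-s_-/s_+)$, the time needed to pass from $-d_0$ to $d_0$ increases continuously from $0$ to $\infty$. So for every $v>0$ there is a solution with periodic $d$ and $d_0>0$.

For this solution, $\min_i\phi_i$ grows at rate $qs_+$ while $d<0$ and at rate $qs_-$ otherwise. By comparison, the solution with zero initial data has the same throughput. Thus $F>qs_-$ for every $v>0$, whereas Example 3 gives $\bar\Phi=qs_-$ for $v\le s_-$.

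## 5. Conclusion

For constant speeds and a uniform load, we have found the exact migration rate that removes the slowest-processor bottleneck from the discrete model. It does not depend on the communication network. The exchange rule that achieves it is local after its initialization. The rule also applies to closed jobs and to time-dependent speeds that are independent of its random draw. In the continuum model with a uniform load, we have found the optimal flux at every migration speed, and approaching it does not require locating the slow processors.

Three questions remain. The first is the exact value of $F^*(v)$ below the threshold when the buffers are small; Example 4 shows that the continuum formula does not give it. The second is whether the factor of two in the total migration rate can be removed on large networks. The third is the effect of migrations that interrupt the computation for a positive time.

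## Appendix A. Hamilton–Jacobi theory

The Hamiltonian in (3.1) is Lipschitz in the gradient. Because $0\le g\le1$, its modulus of continuity in $(x,t)$ is at most that of $\alpha$, uniformly in the gradient. The comparison principle therefore holds on $\mathbb T^n\times[0,T]$, and Perron's method with the barriers $0$ and $\alpha_{\max}t$ gives a unique continuous viscosity solution [6].

The viscosity inequalities $0\le\partial_t\phi\le\alpha_{\max}$ make $\phi$ Lipschitz in time, and a Lipschitz viscosity solution satisfies its equation almost everywhere [1, Chapter II]. It remains to bound the spatial gradient.

**Lemma A.1.** *The solution of (3.1), extended periodically to $\mathbb R^n$, satisfies $|\phi(x,t)-\phi(y,t)|\le\rho\|x-y\|$.*

*Proof.* Let $\tilde\phi(x,t)=\max_y\{\phi(y,t)-\rho\|x-y\|\}$. This function is continuous and periodic, and it vanishes at $t=0$. We show that it is a subsolution.

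Suppose that $\psi$ is smooth and that $\tilde\phi-\psi$ has a local maximum at $(x,t)$ with $t>0$. Let $y$ be a maximizer in the definition of $\tilde\phi(x,t)$. Then $\phi-\psi(\cdot+x-y,\cdot)$ has a local maximum at $(y,t)$, so

$$\partial_t\psi(x,t)\le\alpha(y,t)\,g\big(\rho,|\nabla\psi(x,t)|_\eta\big).$$

If $y=x$, this is the required inequality. If $y\ne x$, the function $x'\mapsto-\rho\|x'-y\|-\psi(x',t)$ has a local maximum at $x$. Moving $x'$ toward $y$ shows that $|\nabla\psi(x,t)|_\eta\ge\rho$. Then $g$ vanishes, and the inequality also holds with $\alpha(x,t)$ in place of $\alpha(y,t)$.

By comparison $\tilde\phi\le\phi$, which is the claim. $\square$
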